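# The Least Bias of Multivariate Wavelet Ridge Analysis Without Spurious Ridges

Claude

*Autonomous unpublished manuscript*

**Abstract**—The leading bias of multivariate wavelet ridge analysis, as found by Lilly and Olhede, is proportional to the squared wavelet duration $P_\psi^2$. Flattening the passband drives $P_\psi$ to zero at fixed logarithmic noise bandwidth $B_\psi$, but can create spurious ridges. The exact limit of this trade is found. Suppose a wavelet never shows more ridges than there are peaks in the power of an array of tones, for arrays with any number of channels and at most $n\ge2$ peaks. If its response is smooth at its maximum, then $P_\psi^2B_\psi^2\ge c_n$, where the explicit constants $c_n$ rise from $\pi^2/4$ to $\pi$. The extremal responses are powers of a cosine in log-frequency, with a Gaussian as the limiting case. A corresponding non-asymptotic error bound holds without smoothness. The generalized Morse wavelets meet the requirement for every $n$. At fixed $B_\psi$, the leading bias of the one chiefly used by Lilly and Olhede can be reduced by about 8% and no more if the requirement is kept for every $n$, and by about 28% if it is kept only for $n=2$.

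## I. Introduction

When oscillations are recorded by several instruments at once, one wishes to know how many are present and what each looks like. Wavelet ridge analysis answers both questions with one filter. Each local maximum over scale of the transform's power is reported as an oscillation, and the value of the transform there is reported as its estimate. A filter that is improved for one purpose may therefore be spoiled for the other.

The method originates with Delprat *et al.* [1]. Lilly and Olhede derived its bias for one channel [2] and then for any number of channels [3]. The leading term is proportional to the signal's joint instantaneous curvature and to $P_\psi^2$. Later work has compared wavelet families [4], determined when two tones give one ridge or two under a Gaussian window [5], [6], and bounded the displacement of ridges by noise [7]. To our knowledge, none of it says how small $P_\psi$ can be for a given rejection of noise. The classical uncertainty principle does not help, since $P_\psi$ measures only the curvature of the passband at its peak, and vanishes for a flat-topped filter of any bandwidth.

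This paper gives the exact answer under one side condition: on arrays of tones whose power has at most $n\ge2$ peaks, the wavelet must not report more ridges than peaks. The condition is natural to the multivariate method, in which the powers of different channels add without interference. Under it we find the least value of $P_\psi B_\psi$, all responses attaining that value, and a lower bound on the error at finite modulation strength. The results concern estimates that are values of a single wavelet transform, as in [3]. They do not restrict corrections applied afterwards.

The main step is a sharp inequality for totally positive functions of finite or infinite order, which appears to be new. Its ingredients have a long history. The link between total positivity and the non-creation of extrema is due to Schoenberg [8], and underlies scale-space theory [9]. Powers of the cosine are extremal in a different problem of Schoenberg's, on zeros of Laplace transforms [10], [11]. Our comparison of a Toda system with an explicit solution was suggested by work of Dai and Li on Higgs bundles [12]. It is carried out here by counting nodal domains, a standard device for planar elliptic equations.

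Section II sets out the problem and an example. The side condition is introduced in Section III, and the bounds are stated and derived in Section IV. Section V applies them to the wavelets of [3]. Three steps of the proof are placed in appendices.

## II. Background

This section fixes notation, shows what can go wrong with a flat passband, and collects the classical results that will be needed.

### A. Statement of the Problem

Let $\mathbf x_+(t)$ be the analytic part of a real vector-valued signal. Following [3], its joint instantaneous frequency and deviation vectors are

$$\omega_{\mathbf x}=\frac{\Im\{\mathbf x_+^H\mathbf x_+'\}}{\|\mathbf x_+\|^2},\qquad \widetilde{\mathbf x}_p(t)=\frac{\partial^p}{\partial y^p}\Big[e^{-i\omega_{\mathbf x}(t)y}\,\mathbf x_+(t+y)\Big]_{y=0}.$$

The joint instantaneous curvature is $\xi_{\mathbf x}=\|\widetilde{\mathbf x}_2\|/\|\mathbf x_+\|$. The stability level is the least $\delta$ for which $\|\widetilde{\mathbf x}_p\|\le|\delta\omega_{\mathbf x}|^p\|\mathbf x_+\|$ holds for $p=1,2$, together with a corresponding third-order bound.

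Throughout, a *wavelet* $\psi$ is analytic and admissible. Its Fourier transform is continuous on $(0,\infty)$ and satisfies $|\Psi(\omega)|\le\Psi(\omega_\psi)=2$. The wavelet transform $\mathbf w(t,s)$ multiplies each component $e^{i\omega t}$ of $\mathbf x_+$ by $\frac12\Psi^*(s\omega)$. The ridge estimate $\widehat{\mathbf x}(t)$ is the value of $\mathbf w$ at a local maximum of $\|\mathbf w\|$ over $s$. For smooth real $\Psi$, its leading-order error is [3]

$$\frac{\|\widehat{\mathbf x}-\mathbf x_+\|}{\|\mathbf x_+\|}\approx\frac12P_\psi^2\,\frac{\xi_{\mathbf x}}{\omega_{\mathbf x}^2},\qquad P_\psi^2=-\omega_\psi^2\frac{\Psi''(\omega_\psi)}{\Psi(\omega_\psi)}.\tag{1}$$

This formula motivates our question but is not used in the proofs.

We work with the power response in logarithmic frequency,

$$k(u)=\tfrac14\left|\Psi(\omega_\psi e^u)\right|^2,\tag{2}$$

which is continuous and integrable, with $0\le k\le k(0)=1$. Set

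$$P_\psi^2=-\tfrac12k''(0),\qquad B_\psi=\int_{-\infty}^\infty k(u)\,du.\tag{3}$$

The first quantity, when it exists, agrees with (1) for real $\Psi$. The second is the equivalent noise bandwidth in log-frequency. For noise with a $1/|\omega|$ spectrum, the variance of the transform is the same multiple of $B_\psi$ at every scale. White noise is treated in Section V-C. The problem is to make $P_\psi$ small while holding $B_\psi$ fixed.

### B. A Bivariate Example

For $0<\delta<1$, consider a linear oscillation whose axis turns steadily,

$$\mathbf x_+(t)=e^{i\omega_0t}\begin{bmatrix}\cos\delta\omega_0t\\ \sin\delta\omega_0t\end{bmatrix}=\frac{e^{i(1+\delta)\omega_0t}\,\mathbf e_++e^{i(1-\delta)\omega_0t}\,\mathbf e_-}{\sqrt2},\tag{4}$$

where the vectors $\mathbf e_\pm=[1,\ \mp i]^T/\sqrt2$ are orthonormal. Here $\|\mathbf x_+\|=1$, $\omega_{\mathbf x}=\omega_0$, and $\|\widetilde{\mathbf x}_p\|=(\delta\omega_0)^p$ for every $p$. The stability level is thus $\delta$. With $d=\operatorname{artanh}\delta$ and $u=\log(s\omega_0\sqrt{1-\delta^2}/\omega_\psi)$, we have

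$$\|\mathbf w\|^2=\tfrac12\left[k(u+d)+k(u-d)\right].\tag{5}$$

Now take the flat-topped response $k(u)=e^{-(\lambda u)^4}$, for which $P_\psi=0$. When $(\lambda d)^4=3/4$, direct differentiation gives $k''(d)=0$ and $k''''(d)=48\lambda^4k(d)>0$. Then (5) has a strict local minimum at $u=0$, with a maximum on either side. For slightly smaller $d$ the outer maxima persist, while $k''(d)<0$ makes $u=0$ a third maximum.

Thus two tones produce three ridges. We will see that every wavelet with small enough $P_\psi B_\psi$ overcounts on some multichannel signal.

### C. Fundamentals

A nonnegative integrable function $k$ is a *Pólya frequency function of order $r$*, written $\mathrm{PF}_r$, if $\det[k(u_j-y_l)]\ge0$ for all increasing sequences $u_j$ and $y_l$ of equal length at most $r$. We use the following facts, only to verify examples.

1. If $k$ is $\mathrm{PF}_r$ and a finite sequence has at most $r-1$ sign changes, then multiplication by any matrix $[k(u_j-y_l)]$ with increasing nodes does not increase its number of sign changes [13, Ch. 5].
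2. Let $\cos_+u$ equal $\cos u$ for $|u|<\pi/2$ and zero otherwise. Then $\cos_+^m$ is $\mathrm{PF}_{m+2}$ for each integer $m\ge1$; see [10] and [11, Theorem 1.5].
3. A continuous integrable function is $\mathrm{PF}_2$ exactly when it is log-concave. The kernel $e^{xy}$ is totally positive. Gaussians and one-sided exponentials are $\mathrm{PF}_\infty$, and convolution preserves $\mathrm{PF}_r$ [13].

## III. Faithful Wavelets

In this section the requirement of no spurious ridges is made precise, and is converted into a statement about determinants.

### A. Arrays of Tones

A *tone array* has one pure oscillation in each channel,

$$x_{+,j}(t)=\sqrt{p_j}\,e^{i\omega_jt},\qquad\omega_j=\omega_0e^{-jh},$$

where $h>0$ and finitely many of the powers $p_j\ge0$, $j\in\mathbb Z$, are nonzero. Its transform on the matching logarithmic grid of scales has power

$$S_l=\|\mathbf w(t,\omega_\psi/\omega_l)\|^2=\sum_jp_j\,k\big((l-j)h\big).\tag{6}$$

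The number of *peaks* of a sequence is the largest $\nu$ for which there are indices $l_1<\dots<l_{2\nu-1}$ with

$$S_{l_1}>S_{l_2}<S_{l_3}>\dots<S_{l_{2\nu-1}}.$$

Peaks of functions are counted in the same way. Each peak of (6) entails a separate local maximum of $\|\mathbf w\|$ over continuous scale.

### B. Definition of a Faithful Wavelet

**Definition 1.** A wavelet is *$n$-faithful* if, for every tone array whose powers $p_j$ have at most $n$ peaks, the sequence $S_l$ has no more peaks than $p_j$. It is *$\infty$-faithful* if this holds for every $n$.

A faithful wavelet may merge two bands of activity, but it does not turn two into three. The number of channels in the definition is unrestricted.

If $k$ is $\mathrm{PF}_{2n}$, the wavelet is $n$-faithful. To see this, let $p_j$ have $\nu\le n$ peaks, so that its first differences change sign $2\nu-1$ times. By (6) and Fact 1, the differences of $S_l$ change sign at most $2\nu-1$ times. Since $S_l$ is nonnegative and tends to zero in both directions, it has at most $\nu$ peaks.

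In particular, the log-concave response $e^{-u^4}$ is 1-faithful. No lower bound on $P_\psi B_\psi$ is therefore possible for $n=1$, and from now on $2\le n\le\infty$.

### C. Constraints on the Wavelet

For a smooth function $g$, define $\tau_0=1$ and

$$\tau_q=(-1)^{q(q-1)/2}\det\left[g^{(j+l)}\right]_{j,l=0}^{q-1}.$$

Sylvester's determinant identity gives the classical Toda relation

$$(\log|\tau_q|)''=-\frac{\tau_{q+1}\tau_{q-1}}{\tau_q^2}\tag{7}$$

wherever $\tau_q\ne0$.

Let $\mathcal T_n$ be the class of smooth $g$ for which $\tau_q>0$ on the whole line for all $q\le2n$. Its members are positive and strictly log-concave. The class is unchanged by translation, reflection, dilation, and multiplication by $Ce^{ru}$ with $C>0$. For the last operation, induction in (7) shows that $\tau_q$ is multiplied by $C^qe^{qru}$.

**Lemma 1.** *If $\psi$ is $n$-faithful, the convolution of $k$ with any Gaussian density belongs to $\mathcal T_n$.*

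The proof is in Appendix A.

## IV. The Least Possible Bias

We first state the main result. It is then derived from two pointwise bounds on the response, one from below and one from above.

### A. The Bias of a Faithful Wavelet

Define

$$c_n=\frac{(n-1)\pi^2}{16^{\,n-1}}\binom{2n-2}{n-1}^2,\qquad c_\infty=\pi.\tag{8}$$

Thus $c_2=\pi^2/4$ and $c_3=9\pi^2/32$, and $c_n$ increases to $\pi$ by Wallis's formula.

**Theorem 1.** *Let $\psi$ be $n$-faithful, with $2\le n\le\infty$.*

*(a) For every $0<\delta<1$, the unit-amplitude oscillation (4) satisfies, at every time and every scale,*

$$\|\mathbf w(t,s)-\mathbf x_+(t)\|\ \ge\ \frac{c_n}{2}\left(\frac{\delta}{B_\psi+2c_n\delta}\right)^2.\tag{9}$$

*(b) If $k$ is twice continuously differentiable near zero, then*

$$P_\psi^2B_\psi^2\ge c_n.\tag{10}$$

*Equality holds if and only if, for some $\lambda>0$,*

$$|\Psi(\omega_\psi e^u)|=\begin{cases}2\cos_+^{\,n-1}(\lambda u),&n<\infty,\\[2pt] 2e^{-\lambda^2u^2/2},&n=\infty.\end{cases}\tag{11}$$

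*These wavelets are $n$-faithful.*

Part (a) has no remainder term. It cannot be evaded by tuning a faithful wavelet to $\delta$, nor by any other rule for selecting the scale.

Its constant is sharp as $\delta\to0$. For the nonnegative $\Psi$ in (11) and small $\delta$, the point $u=0$ in (5) is a ridge point, and the error there is

$$1-\sqrt{k(d)}=\frac{c_n\delta^2}{2B_\psi^2}+O(\delta^4).$$

Part (b) limits the selectivity allowed by the suitability condition $P_\psi^2\le2/\delta$ of [3]. A suitable $n$-faithful wavelet must have $B_\psi^2\ge c_n\delta/2$.

Finally, Appendix A shows that a wavelet violating (9) or (10) overcounts the peaks of one fixed smooth spectrum on all sufficiently fine grids. Its extra ridges are therefore not individual tones that it has managed to resolve.

### B. A Lower Bound on the Response

For $\theta>0$ and real $\sigma$, put $\alpha=1/(\theta^2+\sigma^2)$ and

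$$Y(u)=\cos\theta u+\frac\sigma\theta\sin\theta u,\qquad K_{\theta,\sigma}(u)=Y(u)^\alpha e^{-\alpha\sigma u}\tag{12}$$

on the interval around zero where $Y>0$. Set $K_{\theta,\sigma}=0$ elsewhere. For $\theta=0$ we take $Y=1+\sigma u$, with $K_{0,0}=e^{-u^2/2}$.

In every case, on that interval,

$$\log K_{\theta,\sigma}(u)=-\int_0^u\frac{u-y}{Y(y)^2}\,dy=-\frac{u^2}2+\frac{\sigma u^3}3+O(u^4).\tag{13}$$

Hence $K_{\theta,\sigma}(u)$ is continuous in $(\theta,\sigma,u)$ on the open set where it is positive. It is therefore lower semicontinuous everywhere, which is all we need to pass to limits.

Let $m=2n-2$, with $1/m=0$ for $n=\infty$, and abbreviate

$$K_\sigma=K_{\theta,\sigma}\quad\text{with}\quad\theta^2=\max\{0,\ 1/m-\sigma^2\}.\tag{14}$$

**Lemma 2.** *If $g\in\mathcal T_n$ has $g(0)=1$, $g'(0)=0$, $g''(0)=-1$, and $g'''(0)=2\sigma$, then $g\ge K_\sigma$ on the whole line.*

This is the central step, and is proved in Appendix B. It passes to wavelets in the following form.

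**Theorem 2.** *Let $\psi$ be $n$-faithful, with $2\le n\le\infty$, and let $k$ be three times continuously differentiable near zero. Then, for all $u$,*

$$k(u)\ge K_\sigma\big(\sqrt2P_\psi u\big),\qquad\sigma=\frac{k'''(0)}{2(2P_\psi^2)^{3/2}}.$$

Thus two numbers measured at the peak of a faithful wavelet limit its rejection of every other frequency.

Appendix C shows that

$$\int K_\sigma\ \ge\ \int K_0=\sqrt{2c_n},\tag{15}$$

and that the minimum is approached only as $\sigma\to0$. Rescaling Lemma 2 and integrating, we find that every $g\in\mathcal T_n$ with a critical point $u_0$ satisfies

$$-(\log g)''(u_0)\left(\int g\right)^2\ge2c_n\,g(u_0)^2.\tag{16}$$

For $n=\infty$, this says that Laplace's approximation never overestimates the integral of such a function.

### C. An Upper Bound on the Response

Applying (16) to exponential multiples of $g$ gives control away from the peak. Normalize an integrable $g\in\mathcal T_n$ so that its maximum is $g(0)=1$ and its integral is one. We claim that

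$$\int g(y)e^{ry}\,dy\le\frac1{1-r},\qquad0\le r<1.\tag{17}$$

Let $L=\int_0^\infty g$. On $(0,\infty)$, the difference $g(y)-e^{-y/L}$ has zero integral. By log-concavity it changes sign at most once, from positive to negative. Since $e^{ry}$ is nondecreasing,

$$\int_0^\infty g(y)e^{ry}\,dy\le\frac L{1-rL}\le\frac L{1-r}.$$

The negative half-line contributes at most $1-L$, and (17) follows.

For $u>0$, put $r=r(u)=-(\log g)'(u)$, which increases from $r(0)=0$. The function $y\mapsto g(y)e^{ry}$ belongs to $\mathcal T_n$. It attains its maximum at $y=u$, and this maximum is at least one. While $r<1$, (16) and (17) therefore give

$$r'\ge2c_n(1-r)^2.$$

Integration yields $r(u)\ge2c_nu/(1+2c_nu)$, which also holds trivially once $r\ge1$. Integrating again, and reflecting, we obtain

$$g(u)\le\exp\left\{-\frac{c_nu^2}{1+2c_n|u|}\right\}.\tag{18}$$

To transfer this to the wavelet, let $g_\epsilon$ be the convolution of $k$ with the centered Gaussian density of variance $\epsilon$. By Lemma 1, $g_\epsilon\in\mathcal T_n$. Also $g_\epsilon\le1$, $\int g_\epsilon=B_\psi$, and $g_\epsilon\to k$ locally uniformly as $\epsilon\to0$.

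Let $u_\epsilon$ be the mode of $g_\epsilon$, so that $g_\epsilon(u_\epsilon)\to1$. Unimodality gives $|u_\epsilon|\,g_\epsilon(0)\le B_\psi$, so the modes are bounded. If $u_*$ is any of their limit points, rescaling (18) and passing to the limit gives

$$k(u_*+u)\le\exp\left\{-\frac{c_nu^2}{B_\psi(B_\psi+2c_n|u|)}\right\}.\tag{19}$$

Since $k(0)=1$, this forces $u_*=0$. Hence $u_\epsilon\to0$, and (19) bounds $k(u)$ itself.

### D. Derivation of the Theorems

Write $y=|u|/B_\psi$. From (19), together with $1-e^{-E}\ge E/(1+E)$ and $c_n\ge1/2$, we have

$$1-\sqrt{k(u)}\ \ge\ \frac{c_ny^2/2}{1+2c_ny+c_ny^2/2}\ \ge\ \frac{c_n}2\left(\frac y{1+c_ny}\right)^2.\tag{20}$$

The two tones in (4) lie at $u_\pm=\log[s\omega_0(1\pm\delta)/\omega_\psi]$, and $u_+-u_-\ge2\delta$. By orthogonality,

$$\|\mathbf w-\mathbf x_+\|^2\ge\frac12\sum_\pm\left(1-\sqrt{k(u_\pm)}\right)^2.$$

The last member of (20) increases with $y$, so we may decrease the numbers $y_\pm=|u_\pm|/B_\psi$ until their sum is exactly $2\delta/B_\psi$. Then $1+c_ny_\pm\le1+2c_n\delta/B_\psi$, and the mean of $y_\pm^4$ is at least $(\delta/B_\psi)^4$. This proves (9).

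Now suppose $k$ is twice continuously differentiable near zero. Comparing quadratic terms in (19) proves (10).

For the remaining claims, let $\rho_\epsilon^2=-g_\epsilon''(u_\epsilon)/g_\epsilon(u_\epsilon)$, which tends to $2P_\psi^2>0$. Define

$$\bar g_\epsilon(u)=\frac{g_\epsilon(u_\epsilon+u/\rho_\epsilon)}{g_\epsilon(u_\epsilon)},\qquad\bar k(u)=k\!\left(\frac u{\sqrt2P_\psi}\right).$$

Then $\bar g_\epsilon\to\bar k$ pointwise, and $\int\bar g_\epsilon\to\int\bar k=\sqrt2P_\psi B_\psi$. Lemma 2 gives $\bar g_\epsilon\ge K_{\sigma_\epsilon}$, where $2\sigma_\epsilon=\bar g_\epsilon'''(0)$. If $k$ has three continuous derivatives near zero, then $\sigma_\epsilon\to\sigma$, and Theorem 2 follows.

If equality holds in (10), then $\int K_{\sigma_\epsilon}\to\sqrt{2c_n}$, and so $\sigma_\epsilon\to0$. Thus $\bar k\ge K_0$. These continuous functions have the same integral, so they coincide. Since $K_0(u)$ is $\cos_+^m(u/\sqrt m)$ for finite $n$ and $e^{-u^2/2}$ otherwise, this is (11).

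Conversely, the wavelets (11) have $\bar k=K_0$ and so attain equality. They are $n$-faithful by Facts 2 and 3 and Section III-B. ∎

## V. Application

This section measures the wavelets of [3] against the bounds.

### A. The Generalized Morse Wavelets

The generalized Morse wavelets have $\Psi(\omega)\propto\omega^\beta e^{-\omega^\gamma}$ and $P_\psi^2=\beta\gamma$. With $b=2\beta/\gamma$, their response is

$$k(u)=\exp\{b(\gamma u+1-e^{\gamma u})\}.$$

Apart from positive factors depending on one variable at a time, $k(u-y)$ is the exponential of the product of the increasing functions $be^{\gamma u}$ and $-e^{-\gamma y}$. By Fact 3, every generalized Morse wavelet is $\infty$-faithful.

Integration gives $B_\psi=e^b\Gamma(b)/(\gamma b^b)$. In terms of Binet's function $\mu$, defined in Appendix C,

$$P_\psi^2B_\psi^2=\pi e^{2\mu(b)}<\pi e^{\gamma/(12\beta)}.\tag{21}$$

The distance of a Morse wavelet from the optimum is thus set by the error in Stirling's formula.

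| Wavelet | Faithful for $n$ up to | $P_\psi^2B_\psi^2$ |
|---|---|---|
| Morse, $\beta=3$, $\gamma=3$ | $\infty$ | $e^4/16\approx3.412$ |
| Morse, $\beta=8$, $\gamma=3$ | $\infty$ | $\approx3.241$ |
| Gaussian in log-frequency | $\infty$ | $\pi\approx3.142$ |
| Squared cosine in log-frequency | 3 | $9\pi^2/32\approx2.776$ |
| Cosine in log-frequency | 2 | $\pi^2/4\approx2.467$ |

The first row is the wavelet applied to most of the float records in [3]. At the same $B_\psi$, the largest possible reduction of its leading bias is 7.9% among $\infty$-faithful wavelets and 27.7% among 2-faithful ones. For the second row, used for the remaining records, the figures are 3.1% and 23.9%.

The cosine wavelets decay only algebraically in time, but demanding rapid decay does not change the best constants. Convolving their $k$ with a narrow Gaussian preserves $\mathrm{PF}_{2n}$ and changes $P_\psi B_\psi$ arbitrarily little. The smoothed response has Gaussian tails, and the derivatives of its logarithm grow at most linearly. The resulting nonnegative $\Psi$ is therefore a Schwartz function.

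### B. A Uniform Improvement

For a Morse wavelet, $\sigma=-1/(2\sqrt b)$, and Theorem 2 with $n=\infty$ reads

$$k(u)\ge(1-\gamma u/2)_+^{4b}\,e^{2b\gamma u}.$$

When $4b$ is an integer, the right side is a multiple of a shifted and reflected convolution of exponentials. It is then itself the response of an $\infty$-faithful wavelet. For $\beta=\gamma=3$ this wavelet is

$$\Psi(\omega)=2\left(\frac\omega{\omega_\psi}\right)^6\left[1-\frac32\log\frac\omega{\omega_\psi}\right]_+^4.$$

It matches the Morse wavelet through the third derivative at the peak, and so has the same leading bias. Among all $\infty$-faithful wavelets that are three times continuously differentiable near the peak and match in this way, it has the least gain at every frequency.

### C. White Noise

For white noise, the relevant bandwidth is $W_\psi=\int k(u)e^u\,du$. Suppose that $\psi$ satisfies the hypotheses of Theorem 1(b) and that $W_\psi<1$. Split $W_\psi=W_-+W_+$ at $u=0$, and let $L=\int_{-\infty}^0k$.

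As a limit of the $g_\epsilon$, the response $k$ is log-concave. The single-crossing argument used for (17) then gives $W_-\ge L/(1+L)$, so that $L\le W_-/(1-W_\psi)$. Also $\int_0^\infty k\le W_+$. Hence $B_\psi\le W_\psi/(1-W_\psi)$, and

$$P_\psi^2W_\psi^2\ge c_n(1-W_\psi)^2.$$

The constant is again sharp for narrow wavelets, because $W_\psi/B_\psi\to1$ in (11) as $\lambda\to\infty$.

## VI. Conclusion

The curvature bias of multivariate ridge analysis cannot be removed by the choice of wavelet, provided the method is not to overcount tone arrays having one or two spectral peaks. For each number of peaks $n\ge2$, the least bias at a given logarithmic noise bandwidth has been found, together with the responses that attain it. The wavelets of [3] overcount no tone array, and no wavelet with that property and the same bandwidth improves their leading bias by more than 8%.

The proof uses arrays with many channels in each peak. The best constant under the weaker demand that $N$ tones in $N$ channels give at most $N$ ridges is not determined here.

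## Appendix A: Positivity of the Determinants

This appendix proves Lemma 1, for which it suffices to take $n$ finite. For a continuous function $f$, let $U(f)$ be the largest $d$ such that $f$ takes the signs $-,+,\dots,-,+$ at $2d$ increasing points. A continuously differentiable function $p$ has $U(p')+1$ peaks.

We first show that, for smooth integrable $f$,

$$U(f)\le n-1\quad\Longrightarrow\quad U(k*f)\le U(f).\tag{22}$$

Suppose instead that $U(f)=d\le n-1$, while $k*f$ takes the signs $-,+,\dots,-,+$ at $2d+2$ points. Since $k$ is bounded, these signs survive multiplication of $f$ by a wide nonnegative cutoff. We may thus assume that $f$ has compact support and $U(f)\le d$.

Let $\chi\ge0$ be a smooth compactly supported function of unit integral, and choose $A>\int|f|$. Define $p$ by $p(-\infty)=0$ and

$$p'(u)=A\,\chi(u+R)+f(u)-\Big(A+\int f\Big)\chi(u-R).$$

For large $R$, the function $p$ is nonnegative and compactly supported. It has at most $d+1$ peaks, because the added terms create no new passage from negative to positive.

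Since $k$ is integrable, $k*\chi$ vanishes at infinity. For large $R$, therefore, $(k*p)'$ retains the $2d+2$ signs, and $k*p$ has at least $d+2$ peaks.

Now take the tone array with $p_j=h\,p(jh)$. Its powers have at most $d+1$ peaks. The sums (6) are Riemann sums for $k*p$, so they have at least $d+2$ peaks for all small $h$. This contradicts faithfulness and proves (22).

It follows that convolution with $k$ does not increase the number $\nu$ of sign changes of $f$ when $\nu\le2n-1$. Indeed, $\nu=U(f)+U(-f)$, and the two terms differ by at most one. If $\nu$ is even, apply (22) to both $f$ and $-f$. If $\nu$ is odd, choose the sign of $f$ so that $U(f)=(\nu-1)/2$. Then $k*f$ has at most $2U(k*f)+1\le\nu$ sign changes.

Write the Gaussian in Lemma 1 as $G*G$, and put $g=k*G*G$. Suppose that $\tau_q(u_0)=0$ for some $q\le2n$. Then there is a nonzero real polynomial $Q$, of degree less than $q$, such that $Q(d/du)g$ vanishes to order at least $q$ at $u_0$.

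The function $f=Q(d/du)G$ is a Gaussian times a polynomial of degree less than $q$. Hence $F=k*f$ has at most $q-1$ sign changes. It is not identically zero, since the Fourier transform of $k$ is nonzero near the origin.

The vanishing of $G*F$ to order $q$ at $u_0$ says that $F(y)G(u_0-y)$ is orthogonal to all polynomials of degree less than $q$. This is impossible, because one such polynomial has the same sign pattern as $F$.

Thus each $\tau_q$ with $q\le2n$ has constant sign. All derivatives of $g$ vanish at infinity, so for $q\ge1$ the function $\log|\tau_q|$ tends to $-\infty$ in both directions and cannot be convex. By (7), $\tau_{q+1}\tau_{q-1}>0$ for $1\le q<2n$. Since $\tau_0=1$ and $\tau_1=g>0$, all these determinants are positive. ∎

## Appendix B: Comparison with a Power of the Cosine

Lemma 2 is deduced from the following restriction on crossings.

**Lemma 3.** *Let $\alpha>0$ be a non-integer and let $M=\lceil\alpha\rceil$. Suppose $g$ is smooth on the line, with $\tau_q>0$ for $q\le M+2$. For $\theta>0$ and real $A$, $C$, $u_0$, let*

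$$\ell(u)=A+Cu+\alpha\log\cos\theta(u-u_0)\tag{23}$$

*on the interval $I=\{u:|u-u_0|<\pi/(2\theta)\}$. Then $\log g-\ell$ does not take the signs $-,+,-,+,-$ at five increasing points of $I$.*

*Proof.* Put $\phi_q=\log(\tau_q/\tau_{q-1})$ and $a_q=e^{\phi_{q+1}-\phi_q}$, with $a_0=0$. By (7),

$$\phi_q''=a_{q-1}-a_q,\qquad1\le q\le M+1.$$

We build a second solution of these equations, starting from $\ell$. Let

$$\tilde a_q=q(\alpha+1-q)\,\theta^2\sec^2\theta(u-u_0),$$

so that $\tilde a_0=0$, $\tilde a_q>0$ for $1\le q\le M$, and $\tilde a_{M+1}<0$. Set $\tilde\phi_1=\ell$, and $\tilde\phi_{q+1}=\tilde\phi_q+\log\tilde a_q$ for $1\le q\le M$. Then

$$\tilde\phi_q=(\alpha+2-2q)\log\cos\theta(u-u_0)+\text{an affine function}.\tag{24}$$

Differentiating twice confirms that $\tilde\phi_q''=\tilde a_{q-1}-\tilde a_q$ for $1\le q\le M+1$.

Let $v_q=\phi_q-\tilde\phi_q$, so that $v_1=\log g-\ell$. For $1\le q\le M$,

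$$a_q-\tilde a_q=\kappa_q(v_{q+1}-v_q),\qquad\kappa_q=\int_0^1a_q^{\,y}\,\tilde a_q^{\,1-y}\,dy>0.$$

With the convention $\kappa_0=\kappa_{M+1}=0$, subtraction gives

$$v_q''+\kappa_{q-1}(v_{q-1}-v_q)+\kappa_q(v_{q+1}-v_q)=\begin{cases}0,&q\le M,\\ \tilde a_{M+1}-a_{M+1}<0,&q=M+1.\end{cases}\tag{25}$$

Interpolate $v_q(u)$ linearly in $q$ to obtain a continuous function $V$ on the strip $\Sigma=I\times[1,M+1]$. The components of $\{V<0\}$ and $\{V>0\}$ are relatively open and path-connected. We call a component *confined* if it stays away from both ends of $I$.

*No negative component is confined.* Suppose $\Omega$ were one. Then $V$ attains its minimum $V_0<0$ over $\Omega$. Since $V$ is linear between levels, it does so at some point $(u_*,q)$ with $q$ an integer.

For $u$ near $u_*$, each neighboring value $v_{q\pm1}(u)$ is at least $V_0$. Indeed, either that value is nonnegative, or the vertical segment joining it to $(u,q)$ lies in $\Omega$. By (25), the nonnegative function $z=v_q-V_0$ therefore satisfies

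$$z''\le(\kappa_{q-1}+\kappa_q)z,\qquad z(u_*)=z'(u_*)=0.$$

Integrating twice shows that $z$ vanishes near $u_*$. The set of $u$ with $(u,q)\in\Omega$ and $v_q(u)=V_0$ is thus both open and closed in $I$. It must be all of $I$, contrary to confinement.

*Every confined positive component meets the top edge.* Otherwise the same argument applies to $-V$, since the right side of (25) vanishes for $q\le M$.

*There are at most two negative components.* The $\phi_q$ are bounded on $I$. By (24), at either end of $I$ we have $v_q\to+\infty$ for $q<1+\alpha/2$ and $v_q\to-\infty$ for $q>1+\alpha/2$. No integer equals $1+\alpha/2$, and the top level is in the second group.

Close to an end, the negative part of each vertical segment is therefore a single interval containing its top point. The negative set near that end is connected through the top edge. Every negative component approaches one of the two ends, which proves the claim.

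Now suppose $v_1$ takes the signs $-,+,-,+,-$. Two of the three negative points on the bottom edge must lie in the same component. Join them by a path on which $V<0$. Enclose the path in a closed rectangle of full height within $\Sigma$, whose sides it does not touch.

One of the positive points lies between the endpoints of this path. Any path from that point to the top or sides of the rectangle must cross the negative path. Its positive component is therefore confined and misses the top edge, which is a contradiction. ∎

*Proof of Lemma 2.* Take any $\theta$ larger than the value in (14), such that $\alpha=1/(\theta^2+\sigma^2)$ is not an integer. Then $\alpha<m$, so $\lceil\alpha\rceil+2\le2n$ and Lemma 3 applies.

The function $\ell=\log K_{\theta,\sigma}$ has the form (23). By (13), the difference $v=\log g-\ell$ vanishes at zero together with its first three derivatives.

With $\alpha$ fixed, these four values can be varied independently by small changes of the parameters in (23). Indeed, with $T=\theta\tan\theta u_0$,

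$$\ell''(0)=-\alpha(\theta^2+T^2),\qquad\ell'''(0)=2\alpha T(\theta^2+T^2).$$

These equations determine $T$, $\theta$, and $u_0$ continuously, after which $A$ and $C$ set $\ell(0)$ and $\ell'(0)$.

Suppose $v(u_*)<0$ at some $u_*\in I$. By reflection, we may assume $u_*>0$. Perturb the parameters so that

$$v(0)=v'(0)=v''(0)=0,\qquad v'''(0)>0,$$

while keeping $u_*\in I$ and $v(u_*)<0$. Then $v(-\eta)<0<v(\eta)$ for some small $0<\eta<u_*$.

Next increase $C$ slightly, so that $v'(0)<0$ and these three strict signs persist. For small $\eta'>0$, the signs of $v$ at the points $-\eta,-\eta',\eta',\eta,u_*$ are now $-,+,-,+,-$. This contradicts Lemma 3.

Hence $g\ge K_{\theta,\sigma}$. Letting $\theta$ decrease to the value in (14) completes the proof. ∎

## Appendix C: The Integral of the Lower Bound

Here we prove (15). Binet's function is defined for $\Re z>0$ by $\Gamma(1+z)=\sqrt{2\pi z}\,(z/e)^ze^{\mu(z)}$, and has the representation [14, Ch. XII]

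$$\mu(z)=\int_0^\infty\left(\frac12-\frac1y+\frac1{e^y-1}\right)\frac{e^{-zy}}y\,dy.$$

The factor in parentheses is positive. Hence $\Re\mu(z)<\mu(\Re z)$ for non-real $z$. On the positive axis, $\mu$ decreases from infinity to zero, with $\mu(x)<1/(12x)$.

We also need Cauchy's integral [15, Eq. 5.12.5]. For real $\zeta$,

$$\int_{-\pi/2}^{\pi/2}e^{-\alpha\zeta y}\cos^\alpha y\,dy=\frac{\pi\,\Gamma(1+\alpha)}{2^\alpha\,|\Gamma(1+z)|^2},\qquad z=\frac\alpha2(1+i\zeta).$$

For $\theta>0$, put $\zeta=\sigma/\theta$ and substitute $y=\theta u-\arctan\zeta$ in (12). This gives

$$\int K_{\theta,\sigma}=\sqrt\alpha\,(1+\zeta^2)^{(\alpha+1)/2}\,e^{-\alpha\zeta\arctan\zeta}\,\frac{\pi\,\Gamma(1+\alpha)}{2^\alpha|\Gamma(1+z)|^2}=\sqrt{2\pi}\,e^{\mu(\alpha)-2\Re\mu(z)}.\tag{26}$$

For $\theta=0$ and $\sigma\ne0$, Euler's integral gives instead

$$\int K_{0,\sigma}=\sqrt{2\pi}\,e^{\mu(1/\sigma^2)}>\sqrt{2\pi}.\tag{27}$$

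Let $n$ be finite. If $\sigma^2<1/m$, then $\alpha=m$, and (26) is smallest exactly at $\sigma=0$. Its value there is

$$\sqrt m\int\cos_+^m=\sqrt m\,\pi\,2^{-m}\binom m{m/2}=\sqrt{2c_n}<\sqrt{2\pi}.$$

If $\sigma^2\ge1/m$, then (27) applies and gives a larger value. For $n=\infty$, (27) applies to every $\sigma\ne0$, while $\int K_0=\sqrt{2\pi}$. This proves (15), with strict inequality for $\sigma\ne0$.

Finally, $\int K_\sigma$ is lower semicontinuous in $\sigma$ by Fatou's lemma, and tends to infinity with $|\sigma|$ by (27). Its minimum is therefore approached only as $\sigma\to0$. ∎
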